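# Faster Subspace Search in Principal Angles via Linking Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ subspaces of $\mathbb R^D$, we want the one nearest to a query subspace, where distance is the sine of the smallest principal angle. Suppose all subspaces have a fixed dimension $d$. Even in $\mathbb R^{2d}$, general range searching treats a subspace as a point with $d^2$ parameters, and answers $N$ queries in time about $N^{2-2/(d^2+1)}$. We reduce this exponent to $2-1/d$.

For every $\varepsilon>0$ there is a constant $c=c(d,\varepsilon)$ such that $c$-approximate search, on any database and for any $D$, takes space $O(N^{2-1/d+\varepsilon}+DN)$ and expected query time $O(N^{1-1/d+\varepsilon}+DN^\varepsilon)$. If $D=o(\log N)$, any fixed $c>1$ is allowed. No data-independent hashing scheme has a smaller query exponent at the limiting space exponent. The constant-factor result extends to unequal dimensions and to every principal angle. The main tool is an exact data structure for the sign of a determinant, obtained by viewing that sign as a linking number.

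## 1. Introduction

Recognition systems often store each class as a low-dimensional subspace and compare it with a query subspace through their principal angles. The smallest angle, used by the mutual subspace method [20], asks whether the two models contain nearly the same vector. It does not satisfy the triangle inequality, so metric search methods do not apply to it directly.

**Earlier work.** Basri, Hassner and Zelnik-Manor [8] map subspaces to points, which in general introduces an additive error. Wang, Atev, Wright and Lerman [19] hash a subspace according to whether a random line lies within a fixed angle of it, and analyze this family for the geodesic distance. Multiplicative guarantees are known when one side consists of points, both for line and flat queries [4, 16] and for databases of lines and flats [3, 15].

When both sides are subspaces, the basic difficulty is already present in low dimension. Subspaces of dimensions $a$ and $b$ in $\mathbb R^{a+b}$, with basis matrices $X$ and $Y$, meet nontrivially exactly when $\det(X|Y)=0$. Every multiplicative approximation must detect this. Semialgebraic range searching [1, 2] works in the Grassmannian, which has dimension $ab$, and gives query time about $N/S^{1/(ab)}$ with space $S$.

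Ezra and Sharir improved on this for ray shooting in $\mathbb R^3$ [12] and $\mathbb R^4$ [13], which correspond to $(a,b)=(2,2)$ and $(2,3)$. They obtain query time about $N^{1/2}$ with space about $N^{3/2}$ and $N^2$, respectively. We know of no such improvement for general $a,b$.

**This paper.** We replace the product $ab$ by the sum $a+b-1$ at two points of the space–time trade-off, which coincide when $a=b$.

The target exponents come from the hash family of [19]. Consider a uniformly random database in $\mathbb R^{a+b}$ and a $\theta$-net of lines. The net has about $\theta^{-(a+b-1)}$ lines. Each is $\theta$-close to a fraction $\theta^a$ of the database, and a query is close to about $\theta^{-(a-1)}$ of them. Taking $\theta=N^{-1/a}$ suggests space $N^{(a+b-1)/a}$ and query time $N^{1-1/a}$. We attain these exponents on every database.

As in [12, 13], we apply polynomial partitioning [14] in the ambient space. As in Aronov and Sharir's work on depth cycles [6], we use the partitioning surface to decide which of two objects passes above the other. In higher dimensions this leaves an intersection problem for curved pieces. The new step is to count these intersections *with signs*. A signed count is a winding number of the boundary, so it is a problem of the original kind in one dimension less.

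## 2. Formulation: Searching with Determinants

**Setting.** Let $G(D,d)$ be the set of $d$-dimensional linear subspaces of $\mathbb R^D$. Queries lie in $G(D,d_1)$, and the database consists of $N$ members of $G(D,d_2)$. Padding with zeros, we assume $D\ge d_1+d_2$. Principal angles are ordered increasingly, $\theta_1\le\theta_2\le\cdots$. Fix $1\le k\le\min(d_1,d_2)$ and put
$$a=d_1-k+1,\qquad b=d_2-k+1,\qquad n=a+b.$$

**Definition 2.1.** A *$c$-approximate answer* to a query $Q$ is a database member $L$ with $\sin\theta_k(Q,L)\le c\,\sin\theta_k(Q,L')$ for every database member $L'$.

We use the real RAM, with Gaussian samples and roots of bounded-degree polynomials at unit cost. Constants may depend on $d_1,d_2,\varepsilon,c$, but never on $N$ or $D$.

A semialgebraic set or map has *bounded complexity* if it is described by boundedly many polynomials of bounded degree in boundedly many variables. The coefficients are arbitrary. Quantifier elimination, connected components and triangulation of such objects take constant time and preserve bounded complexity. We use [9] for these and other standard facts of real algebraic geometry.

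The next definition is the usual canonical-subset framework of range searching, with cancellation allowed.

**Definition 2.2.** Let $s\ge1$ and $\rho>0$. A kernel $K(X,Y)$ is *$(s,\rho)$-decomposable with constant $A$* if the following holds for every list $\mathcal S$ of $N$ items $Y$.

1. In space and expected time at most $AN^s$, one can build a structure containing a family $\mathcal C$ of sublists with $\sum_{C\in\mathcal C}|C|^s\le AN^s$.
2. Given $X$, the structure returns in time at most $AN^\rho$ numbers $\gamma_i$ and pointers to $C_i\in\mathcal C$ such that
$$K(X,Y)=\sum_i\gamma_i\mathbf 1[Y\in C_i]\quad(Y\in\mathcal S),\qquad \sum_i|C_i|^\rho\le AN^\rho .$$
3. The query procedure accesses $X$ only by testing semialgebraic conditions of bounded complexity.

**From angles to determinants.** The following test connects the two definitions. It follows the use of random projections to constant dimension in [4, 16].

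**Definition 2.3.** A *determinant test* consists of independent standard Gaussian arrays $\Gamma\in\mathbb R^{(k-1)\times D}$, $G\in\mathbb R^{(n-1)\times D}$ and $g,g'\in\mathbb R^D$. Let $U$ and $V$ be orthonormal bases of $Q\cap\ker\Gamma$ and $L\cap\ker\Gamma$. Almost surely they have $a$ and $b$ columns. Put
$$X_t=\begin{pmatrix}GU\\ (g+tg')^{\mathsf T}U\end{pmatrix},\qquad Y=\begin{pmatrix}GV\\ g^{\mathsf T}V\end{pmatrix},\qquad \det(X_t|Y)=\Delta_0+t\Delta_1 .$$
The *score* is $Z(Q,L)=|\Delta_0/\Delta_1|$, with $Z=0$ whenever $\Delta_0=0$.

The matrix $Y$ depends on neither $Q$ nor $t$. For $t>0$,
$$Z<t\iff \det(X_t|Y)\text{ and }\det(X_{-t}|Y)\text{ have opposite signs or both vanish.}\tag{1}$$

**Hashing schemes.** For comparison we use a version of the list-of-points model of [5].

**Definition 2.4.** A *hashing scheme* is a random countable family of pairs of measurable sets $A_i\subset G(D,d_1)$, $B_i\subset G(D,d_2)$, chosen independently of the input. List $i$ stores the database members in $B_i$. A query $Q$ reads every list with $Q\in A_i$ and returns one of the members it has read. The space is the total length of all lists. The query time is the number of lists read plus their total length.

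Locality-sensitive hash tables, including those of [19], have this form when all colliding items are examined.

## 3. Main Theorems and Dependence on Parameters

Fix $0<\varepsilon<1$ and either choice of $d\in\{a,b\}$, and set
$$s=\frac{a+b-1}{d}+\varepsilon,\qquad \rho=1-\frac1d+\varepsilon.\tag{2}$$

**Theorem 3.1.** *For all fixed $a,b\ge1$, the kernel $\operatorname{sign}\det(X|Y)$, with $X\in\mathbb R^{n\times a}$ and $Y\in\mathbb R^{n\times b}$, is $(s,\rho)$-decomposable. No general position is assumed.*

**Theorem 3.2.** *(a) There is a constant $c=c(d_1,d_2,\varepsilon)$ for which every database has a data structure with*
$$\text{space }O(N^s+DN),\qquad \text{expected query time }O(N^\rho+DN^\varepsilon),$$
*that returns a $c$-approximate answer to each fixed query with probability at least $0.9$. It is built in expected time $O(N^s+DN^{1+\varepsilon})$.*

*(b) If $k=1$, the same holds for every fixed $c>1$, with the bounds multiplied by $2^{O(D)}$.*

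**Theorem 3.3.** *Suppose that, for some finite $c$, a hashing scheme returns a $c$-approximate answer with probability at least $1/2$ on every input. If its expected space is at most $S$ and its expected query time is at most $T$, then*
$$S\,T^{\,a+b-1}\ge 2^{-(a+b)}(N-1)^{a+b-1}.$$

Up to $\varepsilon$, both choices in (2) meet this bound. Our structure depends on the data and uses subtraction, so it is not a hashing scheme. Theorem 3.3 is not a lower bound for arbitrary data structures.

**Dependence on the dimension.** Let $k=1$ and $d_1=d_2=d$. The table gives the exponent of $N$ in the time for preprocessing and $N$ queries, omitting $\varepsilon$.

| $d$ | 2 | 3 | 5 | 9 |
|---|---|---|---|---|
| Range searching in the Grassmannian, $2-2/(d^2+1)$ | 1.600 | 1.800 | 1.923 | 1.976 |
| This paper, $2-1/d$ | 1.500 | 1.667 | 1.800 | 1.889 |

The value for $d=2$ agrees with [12].

Theorem 3.1 also has exact consequences. Given two lists of $N$ real $d\times d$ matrices, one can count the pairs with singular difference in expected time $O(N^{2-1/d+\varepsilon})$. To do so, stack an identity matrix on each matrix and use the kernel $1-(\operatorname{sign}\det)^2$, which is decomposable by Lemma 4.1 below.

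**Dependence on $k$ and $c$.** For $k=\min(d_1,d_2)$, the quantity $\sin\theta_k$ is within a factor $\pi\sqrt k/2$ of the geodesic distance. In that case $\min(a,b)=1$, and Theorem 3.1 recovers the classical exponents of halfspace range counting. The gain is for smaller $k$, where $ab>a+b-1$.

The constant $c$ in Theorem 3.2(a) is large, and it grows as $\varepsilon\to0$. We do not prove these exponents for $c$ near $1$ and unrestricted $D$.

## 4. Proof of Main Theorems

A statement holds for *generic* $w\in\mathbb R^m$ if it holds outside a semialgebraic set of dimension less than $m$.

Call a semialgebraic set $T\subset\mathbb R^m$ *eventual* if $w\in T$ for all sufficiently small $w_1>0$, then all sufficiently small $w_2>0$ (depending on $w_1$), and so on. Semialgebraic subsets of the line are finite unions of points and intervals, so exactly one of $T$ and its complement is eventual. Eventual sets are closed under finite intersections, have positive measure, and include every ball around $0$.

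A semialgebraic function $F$ with finitely many values is therefore constant on an eventual set. We write $\lim_wF(w)$ for that value.

**Proof of Theorem 3.1.** First let $d=a$. We need two lemmas, both proved in the Appendix. The first builds new decomposable kernels from old ones and removes genericity assumptions.

**Lemma 4.1.** *(a) Constant kernels are decomposable. If $K_1,\dots,K_r$ are decomposable with constant $A\ge1$, then so are their linear combinations, with constant $O(rA)$, and their product, with constant $(O(A))^r$.*

*(b) Let $m$ be bounded, and let $K((X,w),Y)$ be semialgebraic in $w\in\mathbb R^m$ with finitely many values. Suppose a structure satisfies Definition 2.2, except that for each $X$ it need only work for generic $w$. The exceptional set may depend on $X$ and on the structure. Then $\lim_wK((X,w),Y)$ is decomposable.*

The second lemma is the core of the paper. Let $\Sigma^i\subset\mathbb R^i$ be a fixed $i$-simplex with $0$ in its interior. Consider the following oriented closed polyhedral manifolds of dimension $m-1$:

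* **Type I:** $M=\partial(\Sigma^i\times\Sigma^j)$, with $i\le a-1$, $j\le b-1$ and $m=i+j\ge1$.
* **Type II:** $M=\partial\Sigma^a\times\partial\Sigma^b$, with $m=a+b-1$.

A query is a continuous semialgebraic map $\alpha$ into $\mathbb R^m$, defined on $\Sigma^i$ for Type I and on $\partial\Sigma^a$ for Type II. An item is such a map $\beta$ on $\Sigma^j$ or $\partial\Sigma^b$, respectively. Let $\operatorname{wind}(\alpha,\beta;w)$ be the winding number about $w$ of the map
$$M\to\mathbb R^m,\qquad(\xi,\eta)\mapsto\alpha(\xi)-\beta(\eta).$$
It is locally constant off the image of this map, which has dimension less than $m$. Define it to be $0$ on the image, and put
$$W_M(\alpha,\beta)=\lim_w\operatorname{wind}(\alpha,\beta;w).$$

**Lemma 4.2.** *For either type, and for maps of any fixed complexity, $W_M$ is $(s,\rho)$-decomposable with $d=a$ in (2).*

We now deduce the theorem. Discard the items of rank less than $b$, whose determinants always vanish. Divide the others into at most $n$ groups, so that within each group some coordinate vector $o$ lies in no column span. It suffices to treat one group.

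Let $\mathrm{st}:S^{n-1}\setminus\{o\}\to\mathbb R^{n-1}$ be an orientation-preserving stereographic projection. If $X$ has rank $a$ and its span avoids $o$, define maps of Type II by
$$\alpha_X(\xi)=\mathrm{st}\big(X\xi/|X\xi|\big),\qquad \beta_Y(\eta)=\mathrm{st}\big(Y\eta/|Y\eta|\big).$$

Suppose $\det(X|Y)\ne0$. Then the two great spheres are disjoint, and $W_M(\alpha_X,\beta_Y)$ is their linking number in $S^{n-1}$, up to a fixed sign. This linking number is locally constant on $GL(n)$, equals $\pm1$ at the identity, and changes sign when a column is negated. Hence
$$W_M(\alpha_X,\beta_Y)=\pm\operatorname{sign}\det(X|Y),$$
with a sign that depends only on $a$ and $b$.

Now let $X$ be arbitrary. For $\omega\in\{\pm1\}^{n\times a}$, let $\omega\circ w$ denote the entrywise product. For generic $w\in\mathbb R^{n\times a}$, the matrix $X+\omega\circ w$ meets the conditions above for every item of the group. By Lemmas 4.2 and 4.1(b), the kernel
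$$K_\omega(X,Y)=\lim_w\operatorname{sign}\det(X+\omega\circ w\,|\,Y)$$
is decomposable.

The polynomial $w\mapsto\det(X+w|Y)$ is nonzero and has degree at most one in each variable. Its limiting sign is the sign of the coefficient of its dominant monomial, the least one in lexicographic order read from the last variable. If $\det(X|Y)\ne0$, this is the constant term. Otherwise $K_\omega$ is, up to a sign independent of $\omega$, a product of a nonempty set of entries of $\omega$. In both cases
$$\operatorname{sign}\det(X|Y)=2^{-na}\sum_\omega K_\omega(X,Y),$$
and Lemma 4.1(a) completes the case $d=a$.

For $d=b$, choose $X^*\in\mathbb R^{n\times b}$ so that the wedge product of its columns is the Hodge dual of that of $X$. Define $Y^*\in\mathbb R^{n\times a}$ in the same way. Then $\det(X^*|Y^*)=\pm\det(X|Y)$ with a fixed sign, and the first case applies with $a$ and $b$ exchanged. $\square$

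**Proof of Theorem 3.2.** The following lemma, proved in the Appendix, describes the score.

**Lemma 4.3.** *Let $\delta=\sin\theta_k(Q,L)$. If $\delta=0$, then $Z=0$. If $\delta>0$, the following hold.*

*(a) Let $k=1$. Almost surely there is a nonzero pair $(u,v)\in Q\times L$ with $Gu=Gv$, unique up to scaling, and*
$$Z=\frac{|g\cdot(u-v)|}{|g'\cdot u|},\qquad \delta\le\frac{|u-v|}{|u|}\le\frac{\delta}{|z|}.$$
*Here $|z|$ depends only on $G$ and is distributed as the absolute value of a coordinate of a uniform point on $S^{n-1}$.*

*(b) For every $k$,*
$$\mathbb P(Z\le B\delta)\ge\tfrac12,\qquad \mathbb P(Z\le t\delta)\le p(t),$$
*where the constant $B$ and the positive nondecreasing function $p$ depend only on $d_1,d_2$, and $p(t)\to0$ as $t\to0$.*

*Minimizing a score.* Take $r$ determinant tests, and let $\bar Z(L)$ be the maximum or the median of the $r$ scores. By (1), the indicator of $\bar Z<t$ is a function of $2r$ determinant signs. It is therefore a polynomial of degree at most two in each of them.

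Apply Theorem 3.1 with $\varepsilon/2$ in place of $\varepsilon$. By Lemma 4.1(a), the indicator is decomposable with constant $2^{O(r)}$. The sum $\sum_i\gamma_i|C_i|$ then counts the members with $\bar Z<t$ exactly, for any $t>0$ chosen at query time.

Build this structure on each block of a balanced binary subdivision of the database. Descending according to the counts samples a uniform member with $\bar Z<t$. Start at any member, and repeatedly move to a uniform member of smaller score. Stop when the score is zero or no such member exists. Each move at least halves the number of better members in expectation, so we reach a minimizer in $O(\log N)$ expected moves.

Apart from $O(rD)$ work per subspace to form the matrices, the preprocessing and query costs are
$$2^{O(r)}N^{s-\varepsilon/2}\log N\qquad\text{and}\qquad 2^{O(r)}N^{\rho-\varepsilon/2}\log^2N.\tag{3}$$

Let $L^*$ be a nearest member and $\delta^*$ its distance. If $\delta^*=0$, then almost surely the minimizers of $\bar Z$ are exactly the members at distance zero. From now on assume $\delta^*>0$.

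*Part (a).* Let $p_0=p(B/c)$, with $c$ large enough that $p_0<1/2$. Use the maximum of
$$r=\Big\lceil \log(2N)\big/\log\big(1/(2p_0)\big)\Big\rceil$$
independent scores. Then $\bar Z(L^*)\le B\delta^*$ with probability at least $2^{-r}$. A member at distance more than $c\delta^*$ has $\bar Z\le B\delta^*$ with probability at most $p_0^r$. So the minimizer is a $c$-approximate answer with probability at least
$$2^{-r}-Np_0^r\ge2^{-r-1}.$$

Use $2^{r+3}$ independent copies and return the closest of their answers. The failure probability is at most $e^{-4}$. The constant in the factor $2^{O(r)}$ of (3) does not depend on $c$. For a sufficiently large constant $c$, this factor times the number of copies is $O(N^{\varepsilon/4})$, which gives the stated bounds.

*Part (b).* Put $\gamma=c^{1/3}$. Use one matrix $G$, an odd number $r$ of independent pairs $(g,g')$, and the median score.

For nonzero $u,y\in\mathbb R^D$, the event $|g\cdot y|\le|g'\cdot u|$ has probability $\frac2\pi\arctan(|u|/|y|)$. It is a Boolean combination of boundedly many halfspaces in $\mathbb R^{2D}$, so these events have VC dimension $O(D)$. By the uniform convergence theorem [18], some $r=O(D)$ has the following property with probability at least $1/2$: all their empirical frequencies differ from their probabilities by less than $\frac2\pi\arctan\gamma-\frac12$. In that case every median score is within a factor $\gamma$ of the corresponding ratio $|u-v|/|u|$.

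Independently, $|z|\ge1/\gamma$ for $L^*$ with a constant positive probability. When both events occur, the minimizer $L$ satisfies
$$\sin\theta_1(Q,L)\le\gamma\bar Z(L)\le\gamma\bar Z(L^*)\le\gamma^3\delta^*.$$
A constant number of copies raises the success probability to $0.9$, and (3) gives the costs. $\square$

**Proof of Theorem 3.3.** Adding a common orthogonal summand of dimension $k-1$ to all subspaces reduces the claim to $k=1$ in $\mathbb R^n$.

Draw the database independently and uniformly from $G(n,b)$. Choose a member $L$, a line $l\subset L$, and a query $Q\in G(n,a)$ containing $l$, each uniformly. Almost surely $L$ is the only member at distance zero, so it is the only acceptable answer.

Give all Grassmannians their invariant probability measures, denoted $\mu$. Let $R_af(Q)$ be the average of $f$ over the lines in $Q$. We use the inequality
$$\|R_af\|_{L^n(G(n,a))}\le\|f\|_{L^{n/a}(G(n,1))}.$$
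This is the spherical form [17, (3.19)] of the sharp $k$-plane transform inequality [10, 11]. By duality, the function $l\mapsto\mathbb P(Q\in A\mid l)$ has $L^{n/b}$ norm at most $\mu(A)^{1-1/n}$. Likewise, $l\mapsto\mathbb P(L\in B\mid l)$ has $L^{n/a}$ norm at most $\mu(B)^{1-1/n}$. Since $Q$ and $L$ are independent given $l$, Hölder's inequality gives
$$\mathbb P(Q\in A,\ L\in B)\le\big(\mu(A)\mu(B)\big)^{1-1/n}.$$

Write $x_i=\mu(A_i)$ and $y_i=\mu(B_i)$. The other $N-1$ members are independent of $Q$, so
$$\mathbb E\sum_i x_i\le T,\qquad \mathbb E\sum_i y_i\le\frac SN,\qquad \mathbb E\sum_i x_iy_i\le\frac T{N-1}.$$
A union bound and a second application of Hölder's inequality give
$$\frac12\le\mathbb E\sum_i(x_iy_i)^{1-1/n}\le\Big(\frac T{N-1}\Big)^{1-2/n}\,T^{1/n}\Big(\frac SN\Big)^{1/n}.$$
Raising this to the power $n$ proves the theorem. $\square$

## A. Appendix

### A.1. Sums, Products and Limits

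**Proof of Lemma 4.1.** (a) A constant kernel uses the whole list as its only sublist. For a linear combination, build the structures separately.

For a product $K_1K_2$, build the structure for $K_2$ on every sublist in the family of $K_1$. Query it on each sublist that the first structure returns, and multiply the coefficients. The two power-sum bounds in Definition 2.2 show that the resulting constant is $O(A_1A_2)$. Induction gives the bound for $r$ factors.

(b) Run the query procedure with each test on $(X,w)$ replaced by its limit in $w$. By quantifier elimination, this limit is a condition of bounded complexity on $X$.

Fix $X$. The run makes finitely many tests. The set of $w$ for which all these tests and all $N$ kernel values agree with their limits is eventual, so it contains a generic $w$. The modified run coincides with the original run on this $w$. Its output is therefore correct, and its cost grows by at most a constant factor. $\square$

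### A.2. Decomposition of Winding Numbers

We use three known facts. A *cell* of a polynomial $P$ on $\mathbb R^m$ is a connected component of $\{P\ne0\}$. In the first two facts, $C$ depends on $m$ and on the complexity of the sets, but not on $E$.

**Fact A.1** ([14], algorithm in [1]). *Given $N$ semialgebraic sets in $\mathbb R^m$ of bounded complexity and dimension at most $j<m$, there is a nonzero polynomial of degree at most $E$ each of whose cells meets at most $CN/E^{m-j}$ of the sets. For fixed $E$, it can be computed in expected time $O(N)$.*

**Fact A.2** ([7]). *A semialgebraic set of bounded complexity and dimension at most $i\le m$ meets at most $CE^i$ cells of a polynomial of degree at most $E$.*

**Fact A.3** (Thom's lemma [9]). *The set on which a real univariate polynomial and all its derivatives have prescribed signs is empty, a point, or an interval.*

Fact A.3 implies that two *different* sign vectors determine the order of the two points. Indeed, let $f^{(r)}$ be the highest derivative whose signs at the points differ. Then $f^{(r+1)}$ has a constant nonzero sign between them. So $f^{(r)}$ is strictly monotone there, in a known direction.

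**Proof of Lemma 4.2.** We use induction on $m$, for all complexity bounds at once.

Every facet of $M$ is a product of simplices $\sigma\times\tau$. From now on, $i$ and $j$ denote their dimensions, so that
$$i\le a-1,\qquad j\le b-1,\qquad i+j=m-1.$$
We identify $\sigma$ and $\tau$ with simplices in $\mathbb R^i$ and $\mathbb R^j$. By Lemma 4.1(b), it suffices to decompose $\operatorname{wind}(\alpha,\beta;w)$ for generic $w$.

*Step 1: a tree for each facet.* Let $E$ be a large constant. Each node $\nu$ has a list of $N_\nu$ items and an open region $\Omega_\nu$. The root has the whole list and the region $\mathbb R^m$. A node with $N_\nu\le E^a$ is a leaf.

At any other node, apply Fact A.1 to the sets $\beta(\tau)$ to obtain a polynomial $P_\nu$. For each cell $H$ of $P_\nu$, divide the items with $\beta(\tau)\cap H\ne\emptyset$ into $O(E^{a-i-1})$ groups of size at most $N_\nu/E^a$. Each group becomes a child, with region $\Omega_\nu\cap H$.

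A query moves from $\nu$ to all children whose cell meets $\alpha(\sigma)-w$. By Fact A.2, a node has at most $C'E^{a+b-1}$ children, and a query visits at most $C'E^{a-1}$ of them, where $C'$ is independent of $E$. Choose $E$ so that $C'E^{-a\varepsilon}\le1/2$. Then at depth $h$,
$$\sum_{\nu}N_\nu^s\le2^{-h}N^s,\qquad \sum_{\nu\text{ visited}}N_\nu^\rho\le2^{-h}N^\rho.\tag{4}$$

*Step 2: a direction.* After building the trees for all facets, choose a unit vector $e$ at which the top-degree homogeneous part of every $P_\nu$ is nonzero. A random vector works almost surely. Call $e$ the upward direction, and let $\pi$ be the projection onto $e^\perp\cong\mathbb R^{m-1}$. None of the polynomials $\partial_e^{\,r}P_\nu$, for $0\le r\le\deg P_\nu$, vanishes on a whole vertical line.

Define the *label* $\lambda_\nu(x)$ to consist of the signs of these polynomials at $x$, together with the cell of $P_\nu$ that contains $x$, if there is one. There are boundedly many labels, and each label set has bounded complexity.

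Let $x$ and $y$ lie on one vertical line, with $P_\nu(x)\ne0$. If they are not in the same cell, their sign vectors differ, by Fact A.3. Their labels then determine which point is higher. Hence there is a set $\Pi_\nu$ of pairs of labels such that, for all such $x,y$,
$$\mathbf 1[x\text{ above }y]=\sum_H\mathbf 1[x,y\in H]\,\mathbf 1[x\text{ above }y]+\mathbf 1\big[(\lambda_\nu(x),\lambda_\nu(y))\in\Pi_\nu\big].\tag{5}$$

*Step 3: crossings.* For $(\xi,\eta)\in\sigma\times\tau$, put
$$x=\alpha(\xi)-w,\qquad y=\beta(\eta),\qquad \Psi(\xi,\eta)=\pi(x-y).$$
A *crossing* is a zero of $\Psi$. For generic $w$, the following hold for every item and every facet.

1. There are finitely many crossings. Each is interior to the facet, and near it $\Psi$ is smooth with nonzero Jacobian.
2. At a crossing, $\eta$ is not on the boundary of the preimage under $\beta$ of any label set.
3. At a crossing, $x\ne y$, and none of the polynomials $\partial_e^{\,r}P_\nu$ vanishes at $x$.

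For the first two properties, $\pi w$ must avoid the critical values of $\pi(\alpha-\beta)$ and the images of finitely many sets of dimension less than $m-1$. By the semialgebraic Sard theorem, this is a generic condition. For fixed $\pi w$, the third property excludes only finitely many values of $w\cdot e$.

Give each crossing the sign of the Jacobian of $\Psi$. Let $F_\nu(\beta)$ be the signed number of crossings with $x,y\in\Omega_\nu$ and $x$ above $y$. A winding number is a signed count of intersections with a ray. Thus $\operatorname{wind}(\alpha,\beta;w)$ is the sum over facets of $\pm F_{\rm root}(\beta)$, with signs fixed by the orientations. It remains to decompose $F_{\rm root}$ for one facet.

*Step 4: the recursion.* For an internal node $\nu$ and labels $\lambda,\lambda'$, define
$$U_\lambda=\operatorname{int}\{\xi\in\sigma:\ x\in\Omega_\nu,\ \lambda_\nu(x)=\lambda\},$$
$$V_{\lambda'}=\operatorname{int}\{\eta\in\tau:\ y\in\Omega_\nu,\ \lambda_\nu(y)=\lambda'\}.$$
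Once the tree is fixed, $U_\lambda$ depends only on $(\alpha,w)$, and $V_{\lambda'}$ depends only on $\beta$.

By Step 3, all labels of $x$ and $y$ are locally constant in $(\xi,\eta)$ near a crossing. So no crossing lies on the boundary of $U_\lambda\times V_{\lambda'}$, and the signed number of crossings in this set is a Brouwer degree. Summing (5) over the crossings with $x,y\in\Omega_\nu$ gives, for each item $\beta$ of $\nu$,
$$F_\nu(\beta)=\sum_{\substack{\nu'\text{ visited child}\\ \text{containing }\beta}}F_{\nu'}(\beta)+\sum_{(\lambda,\lambda')\in\Pi_\nu}\deg(\Psi,\,U_\lambda\times V_{\lambda'},\,0).\tag{6}$$
Here we used that, if $x,y\in H$, then exactly one child with cell $H$ contains $\beta$, and the query visits that child.

*Step 5: lowering the dimension.* Let $\nu$ have depth $h$. Each of $U_\lambda$ and $V_{\lambda'}$ is the interior of an intersection of $O(h+1)$ sets of bounded complexity. In fixed dimension, a cylindrical algebraic decomposition for these sets has $(h+2)^{O(1)}$ parts, each of bounded complexity. It can be computed in time $(h+2)^{O(1)}$.

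Triangulate separately the closure of each open part contained in $U_\lambda$. Up to a set of lower dimension, this tiles $U_\lambda$ by $(h+2)^{O(1)}$ orientation-preserving semialgebraic embeddings $\varphi:\Sigma^i\to\sigma$. Their complexity is bounded *independently of $h$*. Tile $V_{\lambda'}$ in the same way by embeddings $\psi:\Sigma^j\to\tau$.

Suppose $m\ge2$. The degree in (6) is unchanged when its target $0$ is replaced by a small $w'\in\mathbb R^{m-1}$. For generic $w'$, it is the sum of the degrees over the products of tiles. The degree over a product of simplices is the winding number of its boundary. Taking the limit in $w'$ gives
$$\deg(\Psi,\,U_\lambda\times V_{\lambda'},\,0)=\sum_{\varphi,\psi}W_{\partial(\Sigma^i\times\Sigma^j)}\big(\pi\circ(\alpha\circ\varphi-w),\ \pi\circ\beta\circ\psi\big).\tag{7}$$
The kernels on the right are of Type I in $\mathbb R^{m-1}$, so they are decomposable by induction.

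For every label $\lambda'$ and index $r$, build the inductive structure on the maps $\pi\circ\beta\circ\psi$, where $\psi$ is the $r$-th tile of $V_{\lambda'}$ and $\beta$ ranges over the items of $\nu$ that have such a tile. Its sublists can be regarded as sublists of the original items. To obtain the second sum in (6), query these structures with every tile $\varphi$ of $U_\lambda$, for each $(\lambda,\lambda')\in\Pi_\nu$.

If $m=1$, then $\sigma$ and $\tau$ are points. The degree in (6) is then $\mathbf 1[U_\lambda\ne\emptyset]\,\mathbf 1[V_{\lambda'}\ne\emptyset]$, which needs only one sublist for each $\lambda'$. This starts the induction.

At a leaf, compute $F_\nu(\beta)$ directly and return the singleton $\{\beta\}$ with that coefficient. There are boundedly many items and crossings, so this takes time $O(h+1)$.

*Step 6: the cost.* A node at depth $h$ contributes $(h+2)^{O(1)}N_\nu^s$ to the space, the expected preprocessing time and the sum $\sum|C|^s$. If it is visited, it contributes $(h+2)^{O(1)}N_\nu^\rho$ to the query time and the sum $\sum|C_i|^\rho$. The series $\sum_h2^{-h}(h+2)^{O(1)}$ converges, so (4) gives the bounds $O(N^s)$ and $O(N^\rho)$.

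Finally, each tile of the query is a semialgebraic function of bounded complexity of $(\alpha,w)$ and boundedly many stored numbers. The same is true of each comparison made in constructing the tiles. So every test, including those made by the inductive structures, has the form required by Definition 2.2. $\square$

### A.3. Behavior of the Score

**Proof of Lemma 4.3.** First let $k=1$. If $\delta=0$, the columns of $(U|V)$ are dependent, so $\Delta_0=0$ and $Z=0$.

Let $\delta>0$. Almost surely the $(n-1)\times n$ matrix $G(U|V)$ has rank $n-1$. Its kernel is spanned by its vector of signed maximal minors, which we write as $(\xi,-\eta)$. Put $u=U\xi$ and $v=V\eta$. Expanding $\det(X_t|Y)$ along the last row gives
$$\Delta_0=g\cdot(u-v),\qquad \Delta_1=g'\cdot u.$$
The inequality $|u-v|\ge\delta|u|$ follows from the definition of $\theta_1$.

Let $P^\perp$ be the projection onto $L^\perp$, and let $u_1$ be a unit vector of $Q$ closest to $L$. It is an eigenvector, with eigenvalue $\delta^2$, of the compression of $P^\perp$ to $Q$. So the unit vector $y_1=P^\perp u_1/\delta$ lies in $Q+L$ and satisfies
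$$|\langle u-v,y_1\rangle|=\delta\,|\langle u,u_1\rangle|\le\delta|u|.$$
The vector $u-v$ spans $\ker G\cap(Q+L)$, which is a uniformly random line in $Q+L$. Taking $z=\langle u-v,y_1\rangle/|u-v|$ proves (a).

For general $k$, put $Q'=Q\cap\ker\Gamma$, $L'=L\cap\ker\Gamma$ and $\delta'=\sin\theta_1(Q',L')$. We claim that
$$\zeta_1\delta\le\delta'\le\zeta_2\delta,\tag{8}$$
where $1/\zeta_1$ and $\zeta_2$ are bounded in probability, uniformly in $Q$, $L$ and $D$. For $k=1$, take $\zeta_1=\zeta_2=1$. For $k\ge2$, let $u_1,\dots,u_{d_1}$ be the right singular vectors of $P^\perp|_Q$, in increasing order of singular value. The $k$-th singular value is $\delta$.

For the lower bound, let $Q_+=\operatorname{span}(u_k,\dots,u_{d_1})$. Every $u\in Q'$ satisfies
$$\operatorname{dist}(u,L')\ge|P^\perp u|\ge\delta\,|P_{Q_+}u|.$$
Let $\zeta_1$ be the least singular value of $P_{Q_+}|_{Q'}$. The subspace $Q'$ is uniform among the $a$-dimensional subspaces of $Q$, and $\dim Q_+=a$. So $\zeta_1>0$ almost surely, and its law depends only on $d_1$ and $k$.

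For the upper bound, let $Q_-=\operatorname{span}(u_1,\dots,u_k)$. It contains a unit vector $u\in\ker\Gamma$, and $y=P^\perp u$ has norm at most $\delta$. Almost surely $\Gamma$ maps $L$ onto $\mathbb R^{k-1}$. Let $y'\in L$ be the shortest vector with $\Gamma y'=\Gamma y$. Then $u-y+y'\in L'$, so
$$\delta'\le|y|+|y'|\le\delta\left(1+\frac{\|\Gamma|_{P^\perp Q_-}\|}{\sigma_{k-1}(\Gamma|_L)}\right),$$
where $\sigma_{k-1}$ denotes the least of the $k-1$ singular values. The fraction involves only Gaussian matrices of bounded size. This proves (8), and it shows that $\delta=0$ implies $Z=0$.

If $\delta>0$, apply (a) to $Q'$ and $L'$. Given $\Gamma$ and $G$, the score equals $|\chi|\,|u-v|/|u|$ for a standard Cauchy variable $\chi$. Hence
$$\zeta_1|\chi|\le Z/\delta\le\zeta_2|\chi|/|z|.$$
So $Z/\delta$ and $\delta/Z$ are both bounded in probability, uniformly in $Q$, $L$ and $D$. This is (b). $\square$
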